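\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Approximability of Majority Agreement\\[4pt]
\large Tight Bounds for Electing Representatives on Binary Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well Max $k$-Majority Agreement can be approximated. Given $r$ binary issues, $m$ candidates and an odd number $k$, the task is to elect $k$ representatives whose majority agrees with the voter majority on as many issues as possible. Abramowitz and Mattei proved that finding an optimal committee is NP-hard.
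First, we show that for every $\eps>0$ it is NP-hard to approximate the optimum within a factor $r^{1-\eps}$, or within any fixed polynomial in $m$. The exponent of $r$ is best possible.
Second, even if some committee agrees with the voters on a $1-\eps$ fraction of the issues, it is NP-hard to find one that agrees on an $\eps$ fraction.
Third, if some committee agrees on every issue, then a deterministic polynomial-time algorithm achieves agreement $1/2$, and achieving $1/2+\eps$ is NP-hard.
Finally, we consider Flexible Representative Democracy with a uniform default and fixed fractions of incisive delegators. The first two lower bounds persist as long as the delegators from the voter majority form less than half of the electorate. From one half onward, the best polynomial-time ratio is $1-1/e$, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An assembly is elected once and then decides many questions. One way to judge it is to count the questions on which it reaches the decision that a referendum would have reached. \citet{AM19} call this measure \emph{majority agreement}. They prove that maximizing it is NP-hard, even for a planner who knows the position of every candidate and of the voter majority on every issue. This theorem is one of their arguments for Flexible Representative Democracy (FRD), in which voters may shift weight among the representatives on each issue.

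Hardness of exact optimization leaves open whether a good assembly can be found. Many committee objectives are NP-hard and yet have satisfactory approximation algorithms. Coverage, which asks for only one representative on the side of the voter majority, is an example: the greedy algorithm achieves a $1-1/e$ fraction of the optimum. The hardness proof for majority agreement is a reduction from coverage, so it does not tell us whether majority agreement is any harder.

We show that it is far harder. Unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm has a much better ratio than one that wins a single issue. Knowing that a nearly perfect assembly exists does not allow us to win any constant fraction of the issues. Knowing that a perfect assembly exists allows us to win one half, and no larger constant fraction.

\subsection{Contributions}
We strengthen the NP-hardness theorem of \citet{AM19} to tight approximability bounds. The committee size is part of the input, $\eps>0$ is an arbitrary constant, and all reductions are deterministic. With $r$ issues and $m$ candidates, we
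(1) prove that it is NP-hard to distinguish an optimum of at least $r^{1-\eps}$ from an optimum of at most $r^{\eps}$, even when $m\le r^\eps$ (Theorem~\ref{thm:poly}), and give an $O(r/\log r)$-approximation (Corollary~\ref{cor:upper});
(2) prove that it is NP-hard to distinguish an optimum of at least $(1-\eps)r$ from an optimum of at most $\eps r$ (Theorem~\ref{thm:near});
(3) show that when the optimum is $r$, winning $r/2$ issues takes polynomial time and winning $(1/2+\eps)r$ issues is NP-hard (Theorems~\ref{thm:alg} and~\ref{thm:half}); and
(4) find the exact level of participation at which the problem becomes approximable under FRD, for a uniform default and fixed fractions of incisive delegators (Theorem~\ref{thm:frd}).

\section{Preliminaries}\label{sec:prelims}

\paragraph{Representative Democracy}
A committee is chosen from a set of candidates and settles each issue by an unweighted majority vote. The benchmark is the outcome of a majority vote among all voters.

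\paragraph{Flexible Representative Democracy}
On each issue, every voter holds one unit of weight. Under the \emph{uniform default}, this unit is divided equally among the representatives. A voter who delegates \emph{incisively} gives all of it to representatives who share her position on that issue. If there are none, she keeps the default. The issue is then settled by weighted majority.

\subsection{Binary Issues Model}
We use the model of \citet{AM19}. There are issues $s^1,\dots,s^r$ and a set $C$ of $m$ candidates. Candidate $c$ votes $c^i\in\{0,1\}$ on issue $s^i$, where $1$ denotes the position of the voter majority. A \emph{committee} is a set $D\subseteq C$ of size $k$, where $k\le m$ is a given odd number. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Majority Agreement]
A committee $D$ \emph{wins} issue $s^i$ if $\sum_{c\in D}c^i>k/2$. Its \emph{majority agreement} is the fraction of the issues that it wins. The largest number of issues won by a committee is denoted by $\OPT$.
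\end{definition}

\begin{definition}[Coverage]
A committee \emph{covers} an issue if at least one of its members votes $1$ on it.
\end{definition}

Delegation changes the number of representatives needed to win, so we also allow other thresholds.

\begin{definition}[Threshold Agreement]
Fix a rational $\theta\in(0,1)$. At threshold $\theta$, a committee $D$ \emph{wins}, \emph{ties} or \emph{loses} issue $s^i$ according as $\sum_{c\in D}c^i$ is greater than, equal to or less than $\theta k$. The largest number of issues won by a committee is denoted by $\OPT_\theta$.
\end{definition}

Thus $\OPT=\OPT_{1/2}$. Every upper bound on $\OPT_\theta$ below is proved with ties counted as wins, so our results hold under any tie-breaking rule.

\section{Related Work}\label{sec:related}

\citet{AM19} reduce coverage to majority agreement by adding $r+1$ issues that every optimal committee wins. Together with the theorem of \citet{Feige98}, their reduction shows that agreement $1-\frac1{2e}+\eps\approx0.816$ is NP-hard to achieve when a perfect committee exists. Theorem~\ref{thm:half} replaces this constant by the optimal one.

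If each issue is read as a voter who approves the candidates voting $1$ on it, our objective is the majority threshold rule of \citet{FP04} with a prescribed committee size. It is also the median case, with approval utilities, of the ordered weighted average model of \citet{SFL16}; see also \citet{Skowron15}. Skowron et al.\ relate constant thresholds to Densest $k$-Subgraph, and the unanimity threshold to Maximum Edge Biclique. The first connection extends to majorities by adding candidates who always vote $1$. It then gives hardness within an almost polynomial factor under the Exponential Time Hypothesis \citep{Man17}. That is the strongest earlier lower bound on the ratio that we know of. Theorem~\ref{thm:poly} gives a larger factor and assumes only $\mathrm{P}\ne\mathrm{NP}$.

Several neighboring problems have no prescribed committee size. \citet{FST17} prove NP-hardness of the majority threshold rule when the size is free. \citet{BLLPW13} rule out an approximation scheme for Close to Most Strings unless $\mathrm{ZPP}=\mathrm{NP}$. More recently, \citet{DFG26} prove APX-hardness for designing a delegate who attracts the most voters with incomplete ballots. \citet{AK95} show that maximizing the number of satisfied linear inequalities over binary variables is as hard to approximate as Independent Set. That result does not apply directly here, because in a majority vote every coefficient is $+1$ or $-1$ and no candidate can be left out of an inequality.

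Our proofs use several known ideas. Lemma~\ref{lem:transfer} simulates general coefficients by means of Reed--Solomon codes and pairwise independent hashing, and its analysis is the second-moment argument behind the bound of \citet{Johnson62}. Theorem~\ref{thm:poly} combines an encoding of independent sets by inequalities, in the spirit of Amaldi and Kann, with graph products \citep{BS92}. Theorem~\ref{thm:near} tests many neighbors of one Label Cover vertex against a random set of labels, a device related to the partition systems of \citet{Feige98}. Theorem~\ref{thm:half} uses paired coordinates as in \citet{FL97} and pairs a linear form with its negation as in \citet{Potechin19}. It resembles the discrepancy lower bound of \citet{CNN11}, but concerns the number of unbalanced sets instead of the largest imbalance.

Our algorithm uses pivotal sampling \citep{DT98,Srinivasan01}. Rounding of this kind was applied to other committee objectives by \citet{BSS18}. The distributional property that we need follows from the work of \citet{BJ12}, and we include a short proof in the appendix.

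\section{Difficulties of Approximate Representation}\label{sec:RD}

We study the following problem of \citet{AM19}.

\begin{problem}[Max $k$-Majority Agreement]
Given the votes of $m$ candidates on $r$ issues and an odd number $k\le m$, find a committee of size $k$ that wins as many issues as possible.
\end{problem}

\subsection{From Inequalities to Elections}

Our first two reductions pass through systems of linear inequalities with general coefficients.

\begin{definition}[Budgeted System]
A \emph{budgeted system} consists of $n$ variables, an odd budget $\kappa\in[n]$, and a list of inequalities $a^i\cdot x\ge b^i$ for $i\in[r]$, with repetitions allowed. All $a^i_j$ and $b^i$ are integers of absolute value at most $W$, where $W\ge1$. An \emph{allocation} is a vector $x\in[0,1]^n$ with $\sum_jx_j=\kappa$. It \emph{nearly satisfies} inequality $i$ if $a^i\cdot x>b^i-\frac12$.
\end{definition}

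We replace each variable by a block of candidates, and each coefficient by the fraction of that block voting $1$. A committee can gain on some issues by taking an unrepresentative part of a block. The next lemma bounds the number of such issues by a quantity that does not depend on $r$.

\begin{lemma}\label{lem:transfer}
Fix a rational $\theta\in(0,1)$ and let $\theta_0=\min(\theta,1-\theta)$. Given a budgeted system, put
\[
\Lambda=\lceil 288\,n^2W^2/\theta_0^2\rceil,\qquad d=\lceil\log_2(r+1)\rceil .
\]
In time polynomial in $n$, $W$ and $r$, one can construct an election with one issue per inequality, odd $k$, and $m\le n(2\Lambda d)^3$ candidates, such that the following hold at threshold $\theta$.
\begin{enumerate}
\item[(a)] For every allocation $x\in\{0,1\}^n$, some committee wins all issues whose inequalities $x$ satisfies.
\item[(b)] For every committee $D$ there is an allocation $x$ such that $D$ wins or ties at most $\Lambda$ issues whose inequalities $x$ does not nearly satisfy.
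\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $q$ with $\Lambda d\le q\le2\Lambda d$ and let $N=q^3$. The candidates are the tuples $(j,t_1,t_2,t_3)\in[n]\times\F_q^3$, so $m=nN$. Those with a given $j$ form a \emph{block}, and those with given $j$ and $t_1$ form a \emph{slice}. Let $k=\kappa N$, which is odd.

Set $\gamma=\theta_0/(3W)$, so that $\Lambda\ge32n^2/\gamma^2$, and define
\[
\tilde a^i_j=a^i_j-\frac{b^i-1/4}{\kappa},\qquad
p_{ij}=\frac{\lceil q(\theta+\gamma\tilde a^i_j)\rceil}{q}.
\]
Since $|\tilde a^i_j|<3W$, we have $0<p_{ij}\le1$. Every allocation $x$ has $\tilde a^i\cdot x=a^i\cdot x-b^i+\frac14$. Since $\kappa/q\le n/\Lambda\le\gamma/8$, it follows that
\begin{equation}\label{eq:mean}
\gamma\left(a^i\cdot x-b^i+\tfrac14\right)\ \le\ \sum_jp_{ij}x_j-\theta\kappa\ \le\ \gamma\left(a^i\cdot x-b^i+\tfrac38\right).
\end{equation}

Let $f_i$ be the polynomial over $\F_q$ whose coefficients are the $d$ binary digits of $i$. These polynomials are distinct and have degree less than $d$. Candidate $(j,t_1,t_2,t_3)$ votes $1$ on issue $s^i$ if and only if
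\[
\bigl(t_2f_i(t_1)+t_3\bigr)\bmod q\ \in\ \{0,1,\dots,qp_{ij}-1\}.
\]
In every slice of block $j$, exactly a $p_{ij}$ fraction of the candidates vote $1$ on $s^i$.

For (a), elect the blocks with $x_j=1$. The number of votes for $1$ on $s^i$ is $N\sum_jp_{ij}x_j$. By \eqref{eq:mean}, this exceeds $\theta k$ whenever $a^i\cdot x\ge b^i$.

For (b), define $g_i\in\mathbb{R}^C$ by $g_i(c)=c^i-p_{ij}$ for $c$ in block $j$. On each slice of block $j$, the vector $g_i$ has sum zero and squared norm $q^2p_{ij}(1-p_{ij})\le q^2/4$. Let $i\ne i'$. If $f_i(t_1)\ne f_{i'}(t_1)$, then
\[
(t_2,t_3)\mapsto\bigl(t_2f_i(t_1)+t_3,\ t_2f_{i'}(t_1)+t_3\bigr)
\]
is a bijection of $\F_q^2$. The two votes of a uniformly random member of such a slice are therefore independent, and the slice contributes zero to $\langle g_i,g_{i'}\rangle$. There are at most $nd$ other slices, and each contributes at most $q^2/4$. Hence
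\begin{equation}\label{eq:gram}
\|g_i\|^2\le\frac m4,\qquad \langle g_i,g_{i'}\rangle\le\frac{md}{4q}\le\frac{m}{4\Lambda}.
\end{equation}

Given a committee $D$, let $x_j$ be the fraction of block $j$ that lies in $D$. Then $x$ is an allocation, and
\[
\sum_{c\in D}c^i=N\sum_jp_{ij}x_j+\langle g_i,\one_D\rangle .
\]
Let $I$ be the set of indices $i$ such that $D$ wins or ties $s^i$ although $a^i\cdot x\le b^i-\frac12$, and suppose $I\neq\emptyset$. By \eqref{eq:mean}, each $i\in I$ has $\langle g_i,\one_D\rangle\ge\gamma N/8$. The Cauchy--Schwarz inequality and \eqref{eq:gram} give
\[
\left(\frac{|I|\gamma N}{8}\right)^2\le k\,\Bigl\|\sum_{i\in I}g_i\Bigr\|^2\le\frac{n^2N^2}{4}\left(|I|+\frac{|I|^2}{\Lambda}\right).
\]
Consequently
\[
\frac2\Lambda\le\frac{\gamma^2}{16n^2}\le\frac1{|I|}+\frac1\Lambda,
\]
and so $|I|\le\Lambda$.
\end{proof}

\subsection{The Approximation Ratio}

We use the hardness of Independent Set in its gap form.

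\begin{fact}[\citealp{Hastad99,Zuckerman07}]\label{fact:is}
For every fixed $\delta\in(0,\frac12)$, it is NP-hard to distinguish graphs on $\nu$ vertices with independence number at least $\nu^{1-\delta}$ from those with independence number at most $\nu^\delta$.
\end{fact}

\begin{theorem}\label{thm:poly}
Fix $\eps\in(0,\frac12)$. It is NP-hard to distinguish elections with $\OPT\ge r^{1-\eps}$ from elections with $\OPT\le r^\eps$, even when $m\le r^\eps$. The same holds for $\OPT_\theta$, for every fixed rational $\theta\in(0,1)$.
\end{theorem}

\begin{proof}
We reduce from Fact~\ref{fact:is} with $\delta=\eps/2$, creating enough issues to make the error $\Lambda$ negligible. Let $G$ be a graph on $[\nu]$, where we may assume that $\nu$ exceeds any given constant. Let $t=\lceil8/\eps\rceil$ and let $\kappa$ be the odd number in $\{\nu,\nu+1\}$. The system has a variable $x_v$ for each vertex, and $\kappa$ further variables that appear in no inequality. For each of the $r=\nu^t$ tuples $(v_1,\dots,v_t)$ of vertices, include the inequality
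\[
\sum_{j=1}^t\Bigl(x_{v_j}-\sum_{u\sim v_j}x_u\Bigr)\ge t,
\]
where $\sim$ denotes adjacency. Apply Lemma~\ref{lem:transfer} with $W=t$ and $n\le2\nu+1$. Since $r^\eps\ge\nu^8$, for large $\nu$ we have
\[
\Lambda=O(\nu^2)\le r^{\eps/2},\qquad m=O(\nu^7\log^3\nu)\le r^\eps .
\]

Suppose $G$ has an independent set of size at least $\nu^{1-\delta}$. Its indicator vector extends to a $0/1$ allocation by means of the extra variables. This allocation satisfies the inequality of every tuple drawn from the set. Hence $\OPT_\theta\ge r^{1-\delta}\ge r^{1-\eps}$.

Suppose instead that every independent set has size at most $\nu^\delta$. For an allocation $x$, put
\[
\Delta_v=1-x_v+\sum_{u\sim v}x_u\ge0 .
\]
The inequality of a tuple is nearly satisfied exactly when $\sum_j\Delta_{v_j}<\frac12$. In that case all its entries lie in $J=\{v:\Delta_v<\frac12\}$. Adjacent vertices $u,v$ have $\Delta_u+\Delta_v\ge(1-x_u+x_v)+(1-x_v+x_u)=2$, so $J$ is independent. Thus $x$ nearly satisfies at most $|J|^t\le r^{\eps/2}$ inequalities. By Lemma~\ref{lem:transfer}(b), every committee wins or ties at most $r^{\eps/2}+\Lambda\le r^\eps$ issues.
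\end{proof}

\begin{corollary}
Fix $\eps\in(0,1)$ and $A>0$. It is NP-hard to approximate Max $k$-Majority Agreement within a factor $(mr)^{1-\eps}$, and hence within $r^{1-\eps}$. It is also NP-hard to approximate it within a factor $m^A$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:poly} with a parameter $\eps'<\min\{\eps/3,\,1/(A+2)\}$. When $m\le r^{\eps'}$, each of these factors is smaller than the gap $r^{1-2\eps'}$.
\end{proof}

\subsection{Nearly Perfect Committees}

In the elections just constructed, even the best committee may win only a vanishing fraction of the issues. We now show that the problem remains hard when an excellent committee exists.

A \emph{Label Cover} instance is a biregular bipartite multigraph with sides $U$ and $V$, together with a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge $e$. Labelings $\sigma:V\to\Sigma_V$ and $\tau:U\to\Sigma_U$ \emph{satisfy} the edge $e=(u,v)$ if $\pi_e(\sigma(v))=\tau(u)$.

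\begin{fact}[\citealp{ALMSS98,Raz98,Feige98}]\label{fact:lc}
For every fixed $\eta\in(0,1)$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish Label Cover instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can be satisfied.
\end{fact}

\begin{theorem}\label{thm:near}
Fix $\eps\in(0,\frac12)$. It is NP-hard to distinguish elections with $\OPT\ge(1-\eps)r$ from elections with $\OPT\le\eps r$. The same holds for $\OPT_\theta$, for every fixed rational $\theta\in(0,1)$.
\end{theorem}

\noindent\textit{Proof Sketch:}
The budget pays for one label per vertex of $V$. Each inequality looks at $T$ neighbors of a vertex $u$. It asks that they carry total mass $T$, and that almost none of this mass project into a small random set of forbidden labels. If the mass is spread over many neighbors with different projections, one of the projections is likely to be forbidden. An allocation could avoid this by concentrating the mass on a few neighbors. We therefore choose $T$ from many widely separated scales. The budget allows such concentration at only a few of them.

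\begin{proof}
Let $H=\lceil16/\eps\rceil$ and $T_\ell=H^{3\ell}$ for $\ell\in[H]$. We reduce from Fact~\ref{fact:lc} with $\eta=1/(HT_H^2)$, and we put $M=4T_H|\Sigma_V|^2$. The system has a variable $x_{v,a}$ for each $v\in V$ and $a\in\Sigma_V$, and one further variable that appears in no inequality. The budget $\kappa$ is the odd number in $\{|V|,|V|+1\}$.

Draw a random inequality as follows. Choose $\ell\in[H]$ uniformly and let $T=T_\ell$. Choose $u\in U$ uniformly, and then independent uniform edges $e_j=(u,v_j)$ at $u$ for $j\in[T]$. Finally, put each label of $\Sigma_U$ into a set $B$ independently with probability $1/H$. The inequality is
\begin{equation}\label{eq:test}
\sum_{j=1}^T\ \sum_{a\in\Sigma_V}x_{v_j,a}\bigl(1-M\cdot\one[\pi_{e_j}(a)\in B]\bigr)\ \ge\ T .
\end{equation}
This experiment can be run on a uniform sample space of polynomial size. A sample point consists of $\ell$, $u$, a sequence of $T_H$ edges at $u$ of which the first $T$ are used, and a function $\Sigma_U\to[H]$ whose preimage of $1$ is $B$. The coefficients are bounded by the constant $W=T_HM$. Let $\Lambda$ be as in Lemma~\ref{lem:transfer}, and recall that it does not depend on $r$. List the inequality of each sample point $H\Lambda$ times, so that $\Lambda\le r/H$, and apply the lemma.

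Suppose $\sigma$ and $\tau$ satisfy all edges. Set $x_{v,a}=\one[a=\sigma(v)]$ and give the extra variable the value $\kappa-|V|$. Then \eqref{eq:test} holds whenever $\tau(u)\notin B$. Hence $\OPT_\theta\ge(1-1/H)r\ge(1-\eps)r$.

Now suppose that at most an $\eta$ fraction of the edges can be satisfied, and fix any allocation $x$. We claim that $x$ nearly satisfies \eqref{eq:test} with probability at most $15/H$. Let $w(v)=\sum_ax_{v,a}$ be the \emph{mass} of $v$, and let $\sigma(v)$ be a label $a$ maximizing $x_{v,a}$. For uniform $v\in V$ we have $\E\,w(v)\le\kappa/|V|\le2$. By biregularity, each $v_j$ is uniform in $V$. At scale $T$, call $v$ \emph{light} if $w(v)\le T/H^2$, \emph{medium} if $T/H^2<w(v)\le HT$, and \emph{heavy} otherwise. Put
\[
b_j=\pi_{e_j}(\sigma(v_j)),\qquad Q=\{j\in[T]:w(v_j)\ge\tfrac14\}.
\]
We bound the probabilities of four events.
\begin{enumerate}
\item \emph{Some $v_j$ is heavy.} By Markov's inequality and a union bound, the probability is at most $T\cdot2/(HT)=2/H$ at every scale.

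\item \emph{The sum of $w(v_j)$ over the indices $j$ with $v_j$ medium is at least $T/4$.} The medium ranges $(H^{3\ell-2},H^{3\ell+1}]$ are pairwise disjoint. By Markov's inequality, the probability is at most
\[
\frac1H\sum_{\ell=1}^H4\,\E\Bigl[w(v)\,\one[H^{3\ell-2}<w(v)\le H^{3\ell+1}]\Bigr]\le\frac8H .
\]

\item \emph{Two of the labels $b_1,\dots,b_T$ are equal.} Given $u$, these labels are independent with a common distribution $\mu_u$. A given pair coincides with probability $\sum_b\mu_u(b)^2\le\max_b\mu_u(b)$. The average of this maximum over $u$ is the fraction of edges satisfied by $\sigma$ and the best $\tau$, which is at most $\eta$. So the event has probability at most $T_H^2\eta=1/H$.

\item \emph{The set $\{b_j:j\in Q\}$ has more than $H^2/4$ elements and is disjoint from $B$.} This set is determined before $B$ is drawn. The probability is thus at most $(1-1/H)^{H^2/4}\le e^{-H/4}\le4/H$.
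\end{enumerate}

Suppose that none of these events occurs and that $x$ nearly satisfies \eqref{eq:test}. Then $\sum_jw(v_j)>T-\frac12\ge3T/4$. As the first two events fail, the indices with $v_j$ light contribute more than $T/2$ to this sum. The indices outside $Q$ contribute at most $T/4$. So the light indices in $Q$ contribute more than $T/4$, and therefore $|Q|>H^2/4$. As the last two events fail, some $j\in Q$ has $b_j\in B$. For this $j$ we have $x_{v_j,\sigma(v_j)}\ge1/(4|\Sigma_V|)$. The left side of \eqref{eq:test} is then at most
\[
T|\Sigma_V|-\frac{M}{4|\Sigma_V|}\le0,
\]
a contradiction. This proves the claim.

By Lemma~\ref{lem:transfer}(b), every committee wins or ties at most $15r/H+\Lambda\le16r/H\le\eps r$ issues.
\end{proof}

\subsection{Perfect Committees}

If some committee wins every issue, then the following linear program is feasible:
\begin{equation}\label{eq:lp}
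x\in[0,1]^C,\qquad\sum_{c\in C}x_c=k,\qquad\sum_{c\in C}c^ix_c\ge\frac{k+1}2\quad\text{for all }i\in[r].
\end{equation}
We round a solution using the next lemma, which is proved in the appendix, and a classical result on medians.

\begin{lemma}\label{lem:round}
Let $x\in[0,1]^C$ be rational with $\sum_cx_c=k$. There is a polynomial-time procedure that flips at most $m$ independent coins with rational biases and returns a committee $D$ with the following properties.
\begin{enumerate}
\item[(i)] $\Pr[c\in D]=x_c$ for all $c\in C$.
\item[(ii)] For every $A\subseteq C$, the variable $|D\cap A|$ is distributed as a sum of independent Bernoulli variables.
\item[(iii)] Given $A$ and the outcomes of any initial sequence of flips, the conditional distribution of $|D\cap A|$ is computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{fact}[\citealp{JS68}]\label{fact:median}
If a sum $X$ of independent Bernoulli variables, not necessarily identically distributed, has integer mean $h$, then $h$ is a median of $X$. In particular, $\Pr[X\ge h]\ge\frac12$.
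\end{fact}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that finds a committee winning at least $r/2$ issues whenever \eqref{eq:lp} is feasible, and in particular whenever $\OPT=r$.
\end{theorem}

\begin{proof}
Compute a rational solution of \eqref{eq:lp} and let $D$ be the random committee of Lemma~\ref{lem:round}. On each issue, the number of its members voting $1$ is distributed as a sum of independent Bernoulli variables, with mean at least the integer $h=(k+1)/2$. Lowering their success probabilities until the mean equals $h$ cannot increase the probability of reaching $h$. By Fact~\ref{fact:median}, each issue is therefore won with probability at least $\frac12$, and the expected number of wins is at least $r/2$.

Now fix the coins in order. Each time, choose an outcome of positive probability that does not decrease the conditional expected number of wins. By (iii), this takes polynomial time. The resulting committee wins at least $r/2$ issues.
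\end{proof}

Combining this with the partitioning method of \citet{Halldorsson00} gives an upper bound to accompany Theorem~\ref{thm:poly}.

\begin{corollary}\label{cor:upper}
Max $k$-Majority Agreement has a deterministic polynomial-time $O(r/\log r)$-approximation.
\end{corollary}

\begin{proof}
Let $r\ge2$ and $g=\lceil\log_2r\rceil$, and split the issues into $\lceil r/g\rceil$ groups of size at most $g$. Each group has at most $2r$ subsets. For every subset of every group, run the algorithm of Theorem~\ref{thm:alg} on those issues alone if their program is feasible. Return the best committee found. An optimal committee wins at least $\OPT/\lceil r/g\rceil$ issues in some group, and the run on that subset wins at least half of them.
\end{proof}

We next show that the constant in Theorem~\ref{thm:alg} is optimal. Lemma~\ref{lem:transfer} is of no use here, since linear programming finds an allocation satisfying all inequalities whenever one exists. We rely on two other results.

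\begin{fact}[\citealp{Gonzalez85}]\label{fact:x3c}
Given $3\rho$ elements and $3\rho$ triples of elements, with each element in exactly three triples, it is NP-hard to decide whether some of the triples cover each element exactly once.
\end{fact}

\begin{fact}[\citealp{Erdos45}]\label{fact:lo}
A sum of $J$ nonzero real numbers with independent uniform signs equals zero with probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}$, which is at most $(J+1)^{-1/2}$.
\end{fact}

\begin{theorem}\label{thm:half}
Fix $\eps\in(0,\frac12)$. It is NP-hard to distinguish elections with $\OPT=r$ from elections with $\OPT\le(\frac12+\eps)r$.
\end{theorem}

\begin{proof}
We reduce from Fact~\ref{fact:x3c}. The issues will come in pairs, and winning both issues of a pair will require a signed sum to be exactly zero.

Take a variable $z_F$ for each triple $F$ and a variable $y_e$ for each element $e\in[3\rho]$. Consider the linear forms
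\[
\sum_{F\ni e}z_F-y_e\quad(e\in[3\rho]),\qquad\quad y_e-y_{e+1}\quad(e\in[3\rho-1]).
\]
If all forms vanish at a $0/1$ assignment, then either all variables are zero, or all $y_e$ equal $1$ and $z$ describes an exact cover. Conversely, an exact cover gives such an assignment with exactly $4\rho$ ones.

Each form has at most four variables, and each variable occurs in at most three forms. A form thus shares variables with at most eight others. We can therefore divide the forms greedily into nine classes so that forms in the same class have no variable in common. Add a tenth class that is empty.

A \emph{district} consists of $12\rho$ candidates, two \emph{twins} for each variable. We give its candidates random signs as follows. Choose one of the ten classes uniformly and divide the district into cells.
\begin{itemize}
\item Each form in the class gives one cell, made up of the twins of its variables. The \emph{base sign} of both twins is the coefficient of their variable in the form.
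\item Each remaining variable gives one cell, made up of its two twins. Their base signs are $+1$ and $-1$.
\end{itemize}
Multiply all base signs in the $j$th cell by $\xi_j$. Here $\xi=(\xi_1,\dots,\xi_{6\rho})$ is a vector of four-wise independent uniform signs, drawn independently of the class, such that $\xi$ and $-\xi$ have the same distribution. A uniform sample space of size $O(\rho^4)$ suffices for this. Evaluate a random polynomial of degree at most three at $6\rho$ distinct points of the field of order $2^{\lceil\log_2 6\rho\rceil}$, turn the first bit of each value into a sign, and multiply all of these by one more uniform sign. For a subset $Y$ of the district, let $Z(Y)$ be the sum of the resulting signs over $Y$. Its distribution is symmetric about zero.

\begin{lemma}\label{lem:district}
If there is an exact cover, then some set $Y$ of size $8\rho$ always has $Z(Y)=0$. If there is none, then every nonempty set $Y$ has $\Pr[Z(Y)\ne0]\ge1/30$.
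\end{lemma}

\begin{proof}
For a fixed class we have $Z(Y)=\sum_j\xi_j\beta_j$, where $\beta_j$ is the sum of the base signs over the members of $Y$ in the $j$th cell. Given an exact cover, let $Y$ contain both twins of each of the $4\rho$ variables equal to $1$. Then every $\beta_j$ is zero in every class.

Suppose there is no exact cover, and let $Y\neq\emptyset$. If $Y$ contains exactly one twin of some variable, then the empty class has a nonzero $\beta_j$. Otherwise $Y$ encodes a nonzero $0/1$ assignment. Some form does not vanish at this assignment, and its class has a nonzero $\beta_j$. In both cases a class with a nonzero $\beta_j$ is chosen with probability at least $1/10$. Conditional on that class, four-wise independence gives $\E\,Z(Y)^2=\sum_j\beta_j^2>0$ and $\E\,Z(Y)^4\le3(\sum_j\beta_j^2)^2$. By Cauchy--Schwarz, the conditional probability that $Z(Y)\ne0$ is at least $(\E\,Z(Y)^2)^2/\E\,Z(Y)^4\ge1/3$.
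\end{proof}

Let $K=\lceil45/\eps^2\rceil$. The election has $K$ disjoint districts and one further candidate $c_0$, and $k=8\rho K+1$. Draw the signs of the districts independently. For each point of the product sample space, which has polynomial size, create two issues. District candidates with sign $+1$ vote $1$ on the first and $0$ on the second. Those with sign $-1$ do the opposite. Candidate $c_0$ votes $1$ on both.

For a committee $D$, let $Z_t$ be the sum of the signs of its members in district $t$. Let $Z=\sum_tZ_t$ and $\chi=\one[c_0\in D]$. The margins for outcome $1$ on the two issues are $\chi+Z$ and $\chi-Z$. Both are positive if and only if $\chi=1$ and $Z=0$.

If there is an exact cover, elect $c_0$ together with the set $Y$ of Lemma~\ref{lem:district} in every district. This committee wins all issues.

If there is none, consider any committee $D$. It has at least $8\rho K$ members in districts, so it meets at least $K'=\lceil2K/3\rceil$ of them. Let $J$ be the number of districts with $Z_t\ne0$. By Lemma~\ref{lem:district}, $J$ stochastically dominates a binomial variable $J'$ with parameters $K'$ and $1/30$. Hence
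\[
\E\frac1{J+1}\le\E\frac1{J'+1}=\frac{1-(29/30)^{K'+1}}{(K'+1)/30}\le\frac{45}K\le\eps^2 .
\]
The $Z_t$ are independent and symmetric. Conditional on their absolute values, the signs of the nonzero ones are therefore independent and uniform. Fact~\ref{fact:lo} and Jensen's inequality give $\Pr[Z=0]\le\E\,(J+1)^{-1/2}\le\eps$. So $D$ wins both issues in at most an $\eps$ fraction of the pairs, and its majority agreement is at most $(1+\eps)/2$.
\end{proof}

Theorems~\ref{thm:near}, \ref{thm:alg} and~\ref{thm:half} together settle every constant promise and every constant target.

\begin{corollary}\label{cor:curve}
Fix $0<\beta\le\alpha\le1$, and consider the task of finding a committee with majority agreement at least $\beta$, given that one with majority agreement at least $\alpha$ exists. This task is solvable in polynomial time if $\alpha=1$ and $\beta\le\frac12$. It is NP-hard in all other cases.
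\end{corollary}

\section{Adding Delegation}\label{sec:FRD}

A planner who expects voters to delegate may hope that a good committee is easier to find. We examine this under deterministic delegation. Fix rationals $\lambda_0,\lambda_1\ge0$ with $\lambda_0<\frac12$ and $\lambda_0+\lambda_1\le1$. On every issue, a fraction $\lambda_1$ of the whole electorate belongs to the majority and delegates incisively, and a fraction $\lambda_0$ belongs to the minority and delegates incisively. All other voters keep the uniform default.

\begin{problem}[Max $k$-Flexible Agreement]
For fixed $\lambda_0$ and $\lambda_1$, given the votes of the candidates and an odd number $k\le m$, find a committee that maximizes the number of issues on which the weighted vote has outcome $1$.
\end{problem}

\begin{theorem}\label{thm:frd}
If $\lambda_1<\frac12$, then both hardness gaps of Theorems~\ref{thm:poly} and~\ref{thm:near} hold for Max $k$-Flexible Agreement, under any tie-breaking rule. If $\lambda_1\ge\frac12$, then a $1-1/e$ fraction of the optimum can be achieved in polynomial time, and achieving a $1-1/e+\eps$ fraction is NP-hard for every fixed $\eps>0$.
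\end{theorem}

\begin{proof}
Let $\varphi$ be the fraction of the representatives who vote $1$ on an issue. If $\varphi\in\{0,1\}$, the outcome is $\varphi$. Otherwise, the share of the weight behind outcome $1$ is $\lambda_1+(1-\lambda_0-\lambda_1)\varphi$.

If $\lambda_1<\frac12$, put
\[
\theta=\frac{1/2-\lambda_1}{1-\lambda_0-\lambda_1},
\]
which lies in $(0,1)$ because $\lambda_0<\frac12$. For all $\varphi\in[0,1]$, the outcome is $1$ when $\varphi>\theta$ and $0$ when $\varphi<\theta$. Theorems~\ref{thm:poly} and~\ref{thm:near} apply at this threshold, and their upper bounds count ties as wins.

If $\lambda_1\ge\frac12$, the share exceeds $\frac12$ whenever $\varphi>0$. For $\lambda_1=\frac12$ this uses $\lambda_0<\frac12$. So the outcome is $1$ exactly on the covered issues, and the problem is maximum coverage with odd $k$. The greedy algorithm achieves the ratio $1-1/e$ \citep{NWF78}, and every larger constant ratio is NP-hard \citep{Feige98}. The restriction to odd $k$ does not affect the lower bound. Bounded $k$ can be handled by enumeration, and replacing a large even $k$ by $k-1$ preserves at least a $1-1/k$ fraction of the optimal coverage.
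\end{proof}

\section{Discussion}\label{sec:discussion}

Unless $\mathrm{P}=\mathrm{NP}$, an efficient election rule cannot guarantee any constant majority agreement, even with full information and a nearly perfect committee among the candidates. This is a worst-case statement in which the committee size grows with the input. For fixed $k$, enumeration solves the problem exactly.

\paragraph{Coverage and Agreement}
\citet{AM19} observed in simulations that coverage is much easier to obtain than majority agreement. Our results give a worst-case counterpart. In the elections of Lemma~\ref{lem:transfer}, every $p_{ij}$ is positive, so any committee made of whole blocks covers every issue. With full incisive delegation, such a committee reproduces every decision of the voter majority. On the same elections, without delegation, approximating the best agreement within $r^{1-\eps}$ is NP-hard.

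\paragraph{Voter Participation}
Moderate delegation can improve the outcomes of a given committee. By Theorem~\ref{thm:frd}, however, it does not remove the worst-case difficulty of choosing the committee. That difficulty eases only when the delegating members of the majority hold half of all the weight.

\paragraph{Future Work}
Theorems~\ref{thm:poly} and~\ref{thm:near} use different elections. We do not know whether it is NP-hard to distinguish $\OPT\ge(1-\eps)r$ from $\OPT\le r^{\eps}$, which would combine the two gaps. It would also be useful to identify structured preference domains on which a constant ratio is possible, and to find the analogue of the constant $\frac12$ for perfect committees at other thresholds.

\begin{thebibliography}{99}

\bibitem[Abramowitz and Mattei(2019)]{AM19}
Abramowitz B, Mattei N (2019) Flexible representative democracy: An introduction with binary issues. In: Proc.\ 28th IJCAI, pp 3--10. Extended version: arXiv:1811.02921

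\bibitem[Amaldi and Kann(1995)]{AK95}
Amaldi E, Kann V (1995) The complexity and approximability of finding maximum feasible subsystems of linear relations. Theoretical Computer Science 147:181--210

\bibitem[Arora et~al.(1998)]{ALMSS98}
Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. Journal of the ACM 45(3):501--555

\bibitem[Berman and Schnitger(1992)]{BS92}
Berman P, Schnitger G (1992) On the complexity of approximating the independent set problem. Information and Computation 96(1):77--94

\bibitem[Boucher et~al.(2013)]{BLLPW13}
Boucher C, Landau GM, Levy A, Pritchard D, Weimann O (2013) On approximating string selection problems with outliers. Theoretical Computer Science 498:107--114

\bibitem[Br\"and\'en and Jonasson(2012)]{BJ12}
Br\"and\'en P, Jonasson J (2012) Negative dependence in sampling. Scandinavian Journal of Statistics 39(4):830--838

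\bibitem[Byrka et~al.(2018)]{BSS18}
Byrka J, Skowron P, Sornat K (2018) Proportional approval voting, harmonic $k$-median, and negative association. In: Proc.\ 45th ICALP. arXiv:1704.02183

\bibitem[Charikar et~al.(2011)]{CNN11}
Charikar M, Newman A, Nikolov A (2011) Tight hardness results for minimizing discrepancy. In: Proc.\ 22nd SODA, pp 1607--1614

\bibitem[Dargaj et~al.(2026)]{DFG26}
Dargaj J, Filos-Ratsikas A, Goldberg PW (2026) Binary $k$-center under a hard threshold with applications to delegated voting. arXiv:2609.35386

\bibitem[Deville and Till\'e(1998)]{DT98}
Deville JC, Till\'e Y (1998) Unequal probability sampling without replacement through a splitting method. Biometrika 85(1):89--101

\bibitem[Erd\H{o}s(1945)]{Erdos45}
Erd\H{o}s P (1945) On a lemma of Littlewood and Offord. Bulletin of the American Mathematical Society 51:898--902

\bibitem[Faliszewski et~al.(2017)]{FST17}
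Faliszewski P, Slinko A, Talmon N (2017) The complexity of multiwinner voting rules with variable number of winners. arXiv:1711.06641

\bibitem[Feige(1998)]{Feige98}
Feige U (1998) A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45(4):634--652

\bibitem[Fishburn and Peke\v{c}(2004)]{FP04}
Fishburn PC, Peke\v{c} A (2004) Approval voting for committees: Threshold approaches. Manuscript

\bibitem[Frances and Litman(1997)]{FL97}
Frances M, Litman A (1997) On covering problems of codes. Theory of Computing Systems 30(2):113--119

\bibitem[Gonzalez(1985)]{Gonzalez85}
Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38:293--306

\bibitem[Halld\'orsson(2000)]{Halldorsson00}
Halld\'orsson MM (2000) Approximations of weighted independent set and hereditary subset problems. Journal of Graph Algorithms and Applications 4(1):1--16

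\bibitem[H{\aa}stad(1999)]{Hastad99}
H{\aa}stad J (1999) Clique is hard to approximate within $n^{1-\eps}$. Acta Mathematica 182:105--142

\bibitem[Jogdeo and Samuels(1968)]{JS68}
Jogdeo K, Samuels SM (1968) Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Annals of Mathematical Statistics 39(4):1191--1195

\bibitem[Johnson(1962)]{Johnson62}
Johnson SM (1962) A new upper bound for error-correcting codes. IRE Transactions on Information Theory 8(3):203--207

\bibitem[Manurangsi(2017)]{Man17}
Manurangsi P (2017) Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: Proc.\ 49th STOC, pp 954--961

\bibitem[Nemhauser et~al.(1978)]{NWF78}
Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14:265--294

\bibitem[Potechin(2019)]{Potechin19}
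Potechin A (2019) On the approximation resistance of balanced linear threshold functions. In: Proc.\ 51st STOC. arXiv:1807.04421

\bibitem[Raz(1998)]{Raz98}
Raz R (1998) A parallel repetition theorem. SIAM Journal on Computing 27(3):763--803

\bibitem[Skowron(2015)]{Skowron15}
Skowron P (2015) What do we elect committees for? A voting committee model for multi-winner rules. In: Proc.\ 24th IJCAI, pp 1141--1147

\bibitem[Skowron et~al.(2016)]{SFL16}
Skowron P, Faliszewski P, Lang J (2016) Finding a collective set of items: From proportional multirepresentation to group recommendation. Artificial Intelligence 241:191--216

\bibitem[Srinivasan(2001)]{Srinivasan01}
Srinivasan A (2001) Distributions on level-sets with applications to approximation algorithms. In: Proc.\ 42nd FOCS, pp 588--597

\bibitem[Zuckerman(2007)]{Zuckerman07}
Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 3:103--128

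\end{thebibliography}

\appendix
\section{Appendix: Pivotal Sampling}

The procedure below is that of \citet{DT98}. Property (ii) also follows from the strong Rayleigh property established by \citet{BJ12}.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Elect all candidates with $x_c=1$ and discard those with $x_c=0$. If none remain, all claims are immediate. Otherwise, process the remaining candidates in a fixed order, keeping one undecided candidate, the \emph{holder}, with a mass $f\in(0,1]$. The first candidate $c$ starts as the holder, with $f=x_c$. Each later candidate $c$ is treated by one of two rules.
\begin{enumerate}
\item If $f+x_c\le1$, let $\beta=f/(f+x_c)$. With probability $\beta$, discard $c$. Otherwise, discard the holder and make $c$ the holder. The new mass is $f+x_c$.
\item If $f+x_c>1$, let $\beta=(1-x_c)/(2-f-x_c)$. With probability $\beta$, elect the holder and make $c$ the holder. Otherwise, elect $c$. The new mass is $f+x_c-1$.
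\end{enumerate}
At the end, elect the holder. The values of $f$ and $\beta$, and the rule used at each step, do not depend on the coin flips.

Assign mass $1$ to elected candidates, $0$ to discarded ones, and $x_c$ to unprocessed ones. Each step preserves the total mass $k$. Since $k$ is an integer, the last holder has mass $1$, and exactly $k$ candidates are elected. The expected new mass of the old holder is $\beta(f+x_c)=f$ under the first rule and $\beta+(1-\beta)(f+x_c-1)=f$ under the second. So each step preserves every candidate's expected mass, which proves (i).

For (ii), let $G(\zeta)=\E\,\zeta^{|D\cap A|}$ and fix a non-real complex number $\zeta$. Choose an open half-plane $\mathcal H$ that has $0$ on its boundary and contains both $1$ and $\zeta$. Both $\mathcal H$ and $\{1/z:z\in\mathcal H\}$ are convex and exclude $0$. Put $z_c=\zeta$ for $c\in A$ and $z_c=1$ otherwise. At any stage, let $\Pi$ be the product of the $z_c$ over the candidates elected so far, and let
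\[
F_0=\E[\Pi],\qquad F_1=\E[\Pi\cdot z_{\mathrm{holder}}].
\]
We show by induction that $F_0\ne0$ and $w=F_1/F_0\in\mathcal H$. This holds at the start. The first rule leaves $F_0$ unchanged and replaces $w$ by $\beta w+(1-\beta)z_c\in\mathcal H$. The second rule replaces $F_0$ by $F_0\cdot(\beta w+(1-\beta)z_c)\ne0$ and $F_1$ by $z_cF_1$. The new ratio is then
\[
\left(\frac{\beta}{z_c}+\frac{1-\beta}{w}\right)^{-1}\in\mathcal H .
\]
Just before the last holder is elected, we have $G(\zeta)=F_1\ne0$. Thus $G$ has only real zeros. Its coefficients are nonnegative and $G(1)=1$, so its zeros are nonpositive and $G(\zeta)=\prod_j(1-p_j+p_j\zeta)$ for some $p_j\in(0,1]$. This proves (ii).

For (iii), record at each step the number of elected candidates in $A$ and whether the holder is in $A$. This is a Markov chain with at most $2(k+1)$ states and at most $m$ steps, whose transition probabilities are known rationals of polynomial bit length. Its final distribution from any intermediate state can be computed exactly by dynamic programming.
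\end{proof}

\end{document}
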